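# Teaching with Exams

Claude

*Autonomous unpublished manuscript*

## Abstract

In the IMPACT model of Trimbach and Littman, a teacher conveys a circuit to a simple learner by filtering correctly labeled examples. The learner must master each lesson almost perfectly, and the teacher never sees what has been learned. We ask how often the teacher has to look when the learner may miss the best hypothesis on every lesson by a fixed constant. For the model's AND/OR learner and any constant between 0 and 1/50, we determine the answer for every Boolean function: up to constant factors, the number of exams needed is the function's circuit depth. The teacher that attains this bound is efficient, does not know the distribution, and changes no labels. For the model's perceptron learner, the same curriculum works whenever the constant is below 1/3. At 1/3, no amount of feedback suffices to teach the parity of two bits.

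## 1 Introduction

Under standard cryptographic assumptions, small circuits cannot be learned efficiently from random examples (Kearns and Valiant, 1994). A teacher can remove this obstacle. In the IMPACT model (Trimbach and Littman, 2019), learning proceeds in rounds. The teacher chooses which examples to show, the learner fits a simple hypothesis, and that hypothesis becomes an attribute for later rounds.

The model makes two strong demands. Its analysis asks for error $\epsilon/N$ on each lesson of an $N$-gate circuit. It also forbids communication from the learner to the teacher. A classroom works differently. Students master lessons imperfectly, and the teacher compensates by stopping now and then to give an exam. A machine learner with short lessons or an approximate optimizer is in a similar position. We ask how many exams such a learner needs.

We say that a learner has *slack* $\eta$ if its error on each lesson is within $\eta$ of the best in its class. Our main result is that, for the AND/OR learner with constant slack $0<\eta<1/50$,

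$$1+(\text{exams needed to teach } f)=\Theta\big(1+\mathrm{depth}(f)\big)\qquad\text{for every Boolean function } f .$$

Here the teacher must be able to handle any distribution, including one with irrelevant attributes. Giving more lessons between exams does not reduce the count.

The upper bound is the harder direction. The direct approach to a depth-$d$ circuit is to repeat each layer until all of its gates are dependable, and only then to move on. That takes about $d\log N$ exams, which is quadratic in $d$ for a balanced formula. Overlapping the layers is dangerous, because between two exams the learner can make all of its mistakes on the same examples. We handle these correlated mistakes by teaching every gate at many different speeds.

## 2 Related Work

Rivest and Sloan (1994) teach a circuit one gate at a time by relabeling examples. Trimbach and Littman (2019) replace relabeling with filtering. In both works, the accuracy required per lesson grows with the circuit. Medvedev et al. (2026) obtain all circuits from one training distribution, using a specially constructed learner that decodes it. Our teacher relies only on the learner's error guarantee.

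Boosting by filtering (Schapire, 1990; Freund, 1995) uses feedback to overcome constant error, and our moderating rule is of this kind. The closest recent work is that of Rajaraman et al. (2026a,b), who use boosting to build adaptive curricula, including for compositional tasks. In boosting, an outside procedure combines the hypotheses without error. Here every intermediate combination must itself be taught to the imperfect learner. Karbasi and Larsen (2024) and Lyu, Wu and Yang (2024) bound the adaptivity of boosting in terms of a weak learner's advantage on the target. We assume no such advantage, and our bounds depend on the target's depth.

Our construction also borrows from fault-tolerant computation. Bundles and restoring layers are due to von Neumann (1956). His faults are independent, whereas ours can be arbitrarily correlated between exams. We trace a wrong value down a circuit in the style of Karchmer and Wigderson (1990) and Kalai, Lewko and Rao (2012). Protection at many time scales appears in Gács (1986), and charging delay to faults along a path appears in Rajagopalan and Schulman (1994). Our lower bound uses the observation that loss can drop substantially at only a few levels of a hierarchy, as in Błasiok et al. (2024).

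## 3 Problem Descriptions

A target is a function $f:\{\pm1\}^n\to\{\pm1\}$, with $+1$ meaning true. Examples may carry further *irrelevant bits* that $f$ ignores. A circuit has AND and OR gates of fan-in two, with literals or constants at its leaves. Negations elsewhere can be pushed to the leaves, which preserves the AND/OR depth and at most doubles the size. We write $\mathrm{depth}(f)$ for the least depth of a circuit for $f$.

An *attribute* is a $\pm1$-valued function of the example. Initially, the attributes are the input bits and the constant $+1$. We consider two hypothesis classes $\mathcal H$ from the original model. The *pair learner* competes with the ANDs and ORs of two current attributes, which may be equal and may be negated. The *perceptron learner* competes with all halfspaces over the current attributes.

## 4 A Framework for Teaching with Exams

A *lesson* is a distribution $\mu$ over correctly labeled examples. A learner with slack $\eta$ responds with any function $h$ such that

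$$\Pr_\mu[h\ne f]\le \min_{g\in\mathcal H}\Pr_\mu[g\ne f]+\eta. \tag{1}$$

It then adds $h$ to its attributes. As in representation-independent PAC learning, $h$ need not belong to $\mathcal H$.

The rounds are grouped into *phases*, separated by *exams*. At an exam, the learner hands over all of its hypotheses so far. The lessons of a phase can depend only on what earlier exams revealed. The last hypothesis is tested on a distribution $\mathcal D$.

Our lower bounds allow arbitrary lessons, including uniform distributions on subsets of a sample. Our teacher only filters: it draws $x$ from $\mathcal D$ and shows it with some probability $p(x)$. This probability will always be inverse polynomial. If the learner achieves (1) from polynomially many examples, then the whole course needs only a polynomial sample, with a fresh portion used in each round.

Let $P_\eta(f)$ be the least $P$ for which some bound $R$ has the following property. For every number of irrelevant bits and every $\mathcal D$, a teacher with at most $R$ rounds and $P$ phases brings every pair learner with slack $\eta$ to error at most $1/3$, with probability at least $1/2$.

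**Theorem 1.** *Fix $\eta<1/50$ for the pair learner, or $\eta<1/3$ for the perceptron learner. Given a circuit for $f$ with $N$ gates and depth $d\ge1$, and $0<\epsilon<1$, there is a filtering teacher with*

$$P=O\big(d+\log(1/\epsilon)\big)\ \text{ phases and }\ R=O(NP^3)\ \text{ rounds}$$

*for which the following hold against every $\mathcal D$ and every learner with slack $\eta$.*

1. *The majority vote of a prespecified list of the learner's hypotheses has error at most $\epsilon$.*
2. *The last hypothesis has error at most $0.1+\epsilon$ for the pair learner, and at most $\eta+\epsilon$ for the perceptron learner.*

*Each $p(x)$ is at least $\epsilon/(2R)$. It is computed with polynomially many arithmetic operations from $x$, its label, and the predictions of the examined hypotheses.*

**Theorem 2.** *Fix $\eta>0$ and let $K=\lceil1/\eta\rceil$. Let examples carry $\ell=\lceil2\log_2(n+R)\rceil+c_\eta$ independent uniform irrelevant bits, for a suitable constant $c_\eta$. Suppose that, for every distribution on the other $n$ bits, some teacher with at most $R$ rounds and $P$ phases brings every pair learner with slack $\eta$ to error at most $1/3$, with probability at least $1/2$. Then $f$ has a circuit of depth $O(KP)$ and size $2^K R\cdot\mathrm{poly}(n)$.*

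**Theorem 3.** *Some perceptron learner with slack $1/3$ has error exactly $1/2$ on the parity of two uniform bits after every round, whatever the teacher does.*

Theorems 1 and 2 give the main result.

**Corollary 4.** *For fixed $0<\eta<1/50$, we have $P_\eta(f)=\Theta(1+\mathrm{depth}(f))$ for every $f$.*

## 5 Algorithms and Analyses

The same curriculum serves both learners. We first build a network of groups of hypotheses. We then show that the network can be wrong on an example only if many lessons, given at different times, went badly on it. Finally, we give a moderating rule that makes this event rare.

For the pair learner, set $\gamma=1/50-\eta$ and $\rho=0.08$. For the perceptron learner, set $\gamma=(1/3-\eta)/2$ and $\rho=\eta+\gamma$.

A *bundle* is a nonempty list of attributes or negated attributes. Its *error at $x$* is the fraction of its members that differ from $f(x)$. It is *reliable at $x$* if this fraction is at most $\rho$.

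A *drill* consists of one round in each of $k$ consecutive phases. Its output is the bundle of the $k$ hypotheses returned. Each drill has a *source*, a distribution over members of $\mathcal H$ that use only attributes from phases before the drill. Let $a(x)$ be the probability that a hypothesis drawn from the source is wrong at $x$. The drill *fails at $x$* if its output has error greater than $a(x)+\eta+\gamma$ there. The source is the teacher's benchmark and is never shown to the learner.

The *controlling value* of AND is $-1$, and that of OR is $+1$. The following claim is the only part of the argument that depends on the learner. We prove it in Sections 5.1 and 5.2.

**Claim 5.** *For either operator and any bundles $A,B$, there is a sequence of at most seven drills, called a module, with the following property. If none of its drills fails at $x$, its last bundle is reliable at $x$ in each of these cases:*

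- *both $A$ and $B$ are reliable at $x$;*
- *one of them is reliable at $x$, and $f(x)$ is the operator's controlling value.*

Four modules arranged as $(A\wedge B)\vee(C\wedge(A\vee B))$ form a *majority*. If none of their drills fails at $x$ and two of $A,B,C$ are reliable there, then the output is reliable. This follows from Claim 5 for either value of $f(x)$.

**The network.** Let $L_0$ be the least power of two that is at least $d+\log_2(2/\epsilon)$, and let $T=9L_0$. Divide the course into $T$ *units* of $35Q$ phases each, where

$$q=2^{-504},\qquad Q=\lceil 16\gamma^{-2}\ln(35/q)\rceil .$$

A *position* is a tuple $(g,L,t,j)$. Here $g$ is a node of the circuit, the *length* $L$ is a power of two, $t$ is a deadline, and $j$ is an integer *balance*. The *root* is $(g_{\rm out},L_0,T,0)$. We use only positions reachable from the root by the moves below.

There are two kinds of *terminal* position. If $g$ is a leaf, the position's bundle is that leaf alone. If $g$ is a gate and $t<L$, its bundle is the constant $+1$ when $j\ge0$ and the constant $-1$ otherwise.

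Every other position is a *site*, which occupies units $t-L+1,\dots,t$. A site has two *up-moves*, to

$$(g,\,2L,\,t-L,\,j+L)\qquad\text{and}\qquad(g,\,2L,\,t-L,\,j-L).$$

If $L>1$, it has one *down-move*, to $(g,L/2,t-L,j)$, and its *down bundle* is the bundle of that position. If $L=1$, it has two down-moves, to $(g_1,1,t-1,j)$ and $(g_2,1,t-1,j)$, where $g_1,g_2$ are the inputs of $g$. Its down bundle is then made by applying the module for $g$'s operator to the bundles of these two positions.

The site's own bundle is the majority of its two up bundles and its down bundle. Building it takes at most five modules, hence at most 35 drills. We give each drill $QL$ rounds and run the drills consecutively within the site's units. All of the site's inputs are ready by the end of unit $t-L$. A site *fails at $x$* if any of its drills does.

Intuitively, long sites are dependable but slow, and only sites of length one advance through the circuit. An up-move lets the correct label get past a stretch of failures. The balance penalizes whichever label needs more of these delays.

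**Certificates.** A *detour of order $i\ge0$* from a site $s$ has two parts. The first is a route from $s$, consisting of one down-move and $i$ up-moves, that ends at a site $F$. We call $F$ the detour's *marked site*. The second is a sequence of $i+2$ up-moves from $s$, cut short if it reaches a terminal. A walk that takes the detour follows only the second part.

A *certificate* is either of the following:

- a single marked site that is reachable from the root by zero or more up-moves;
- a walk from the root to a terminal, divided into single moves and detours, whose marked sites have total length at least $T/72$.

A marked site of the first kind has length at least $L_0=T/9$, so it meets the same length bound.

**Lemma 6.** *The marked sites of a certificate occupy disjoint units, and there are at most $64^T$ certificates.*

*Proof.* Consider a detour of order $i$ from a site of length $L$ and deadline $t$. Its down-move leads to a length $L'$ with $L/2\le L'\le L$. The marked site therefore has length $2^iL'$ and occupies units in $(t-2^{i+1}L,\,t]$. Unless the walk ends during the detour, it resumes at deadline

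$$t-(2^{i+2}-1)L\le t-2^{i+1}L .$$

Subsequent marked sites lie at or before this deadline, which proves disjointness. We also record that the sites the walk leaves during the detour have total length less than

$$2^{i+2}L\le 8\cdot\mathrm{length}(F). \tag{2}$$

A walk has at most $T$ moves. Each is one of four kinds and may be flagged as starting a detour, so there are at most $9^T$ flagged walks. A route has $i+1\le\mathrm{length}(F)$ moves, so by disjointness the routes have at most $T$ moves in total. Each route starts with its only down-move, so their concatenation determines them. There are at most $5^T$ concatenations. Finally, there are seven certificates of the first kind, and $45^T+7\le64^T$. ∎

**Lemma 7.** *If the root bundle is unreliable at $x$, then all marked sites of some certificate fail at $x$.*

*Proof.* Let $y=f(x)$. Call a position *safe* if no site reachable from it by zero or more up-moves fails at $x$. If the root is not safe, we have a certificate of the first kind.

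Otherwise, we walk from the root while maintaining three conditions: the current position is safe, its bundle is unreliable, and its node satisfies $g(x)=y$. Call an up-move *favorable* if it increases $yj$, and *adverse* otherwise.

At a safe site with an unreliable bundle, at least two of the three inputs to the majority are unreliable. In particular, some up-move preserves all three conditions. If the favorable one does, we take it.

If it does not, the down bundle is unreliable. We claim that some down-move leads to an unreliable position $s'$ whose node has value $y$. This is immediate when $L>1$. When $L=1$, we use Claim 5. If $y$ is the controlling value, both child positions are unreliable and at least one child has value $y$. If it is not, both children have value $y$ and at least one child position is unreliable.

If $s'$ is safe, we move to it. Otherwise, a failed site $F$ is reachable from $s'$ by some number $i$ of up-moves. We take a detour of order $i$ that marks $F$, choosing each of the walk's up-moves to preserve the three conditions. Thus adverse moves occur only inside detours.

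The walk ends at an unreliable terminal. This cannot be a leaf, because the leaf would have value $y$. It is therefore a constant terminal with $t_{\rm end}<L_{\rm end}$ and $yj_{\rm end}\le0$.

Let $U$ be the total length of the sites left by up-moves. Let $V$ be the total length of the sites of length greater than one left by down-moves. At most $d$ other moves occur, each using one unit. Tracking the length and the deadline gives

$$L_{\rm end}=L_0+U-V/2,\qquad T<U+V+d+L_{\rm end}.$$

Eliminating $V$ gives $T<3U+d+2L_0\le3U+3L_0$, so $U>2L_0$. Since $yj_{\rm end}\le0$, adverse moves account for at least $U/2>T/9$ of this length. By (2), the marked sites have total length greater than $T/72$. All of them fail at $x$. ∎

**Moderation.** Let $\theta=\gamma/8$. When a drill $v$ with $k$ rounds receives its $i$th hypothesis $z_i$, put

$$X_i(x)=\mathbf 1[z_i(x)\ne f(x)]-a(x)-\eta .$$

At any time, define

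$$Z_v(x)=e^{-k\gamma^2/16}\prod_{i\text{ completed}}\big(1+\theta X_i(x)\big).$$

Since $|X_i|\le2$, all factors are positive. If the drill fails at $x$, then $\sum_iX_i(x)>\gamma k$. The inequality $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$ then shows that its final value satisfies

$$\ln Z_v(x)\ge-k\gamma^2/16+\theta\gamma k-4\theta^2k=0. \tag{3}$$

Define the potential

$$\Phi(x)=\sum_{\text{certificates}}\ \ \prod_{\text{marked }F}\ \ \sum_{\text{drills }v\text{ of }F}Z_v(x).$$

Expand $\Phi$ into monomials in the $Z_v$, and let $w_v(x)$ be the sum of those that contain $Z_v$. An example is *retired* once $\Phi(x)\ge1$ at the end of a phase. Let $\bar w_v(x)$ be zero if $x$ is retired, and $w_v(x)$ otherwise. Then $0\le\bar w_v\le1$. Figure 1 gives the teacher, with $\tau=\epsilon/R$.

> **for** each of the $35QT$ phases **do**
>
> - **for** each drill $v$ scheduled in this phase, give one lesson that shows $x$ with probability $(\bar w_v(x)+\tau)/2$;
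> - hold an exam, then update the $Z_v$ and the retired set.
>
> Give one last lesson that shows every example.

*Figure 1: The general teaching algorithm. The functions are evaluated only on the examples drawn.*

**Lemma 8.** *Under any $\mathcal D$, the root bundle is unreliable on a set of probability at most $\epsilon$.*

*Proof.* Initially, the $Z_v$ of a site of length $L$ sum to at most $35e^{-QL\gamma^2/16}\le q^L$. By Lemma 6, the initial potential is at most

$$64^Tq^{T/72}=2^{-T}\le\epsilon/2 .$$

By the same lemma, no monomial contains two drills that run in the same phase. A phase therefore changes $\Phi$ by exactly $\theta\sum_vw_vX^{(v)}$, where $X^{(v)}$ is the new $X_i$ of drill $v$. There are no cross terms, so correlations within a phase do not matter.

Let $\bar\Phi$ be the potential frozen at retirement. It changes by $\theta\sum_v\bar w_vX^{(v)}$. The best hypothesis on a lesson is at least as good as an average member of the source. Hence (1) gives

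$$\mathbf E_{\mathcal D}\big[(\bar w_v+\tau)X^{(v)}\big]\le0,\qquad\text{so}\qquad \mathbf E_{\mathcal D}\big[\bar w_vX^{(v)}\big]\le2\tau .$$

At the end, $\mathbf E_{\mathcal D}\bar\Phi\le\epsilon/2+2\theta\tau R\le\epsilon$. The retired set therefore has probability at most $\epsilon$. If the root is unreliable at $x$, then Lemma 7 and (3) give a final potential of at least one, so $x$ is retired. ∎

*Proof of Theorem 1.* Since $\rho<1/2$, the root bundle's majority vote is correct wherever the bundle is reliable. This proves the first statement.

The last lesson is $\mathcal D$ itself. The vote is a halfspace, so the perceptron learner's error is at most $\epsilon+\eta$. For the pair learner, some member $z$ of the root bundle has error at most $0.08+\epsilon$. Since $z\wedge z\in\mathcal H$, the learner's error is at most $0.1+\epsilon$.

There are $35QT+1$ phases. There are $O(NT^2)$ choices of $(g,t,j)$, and for each choice the lengths of the sites sum to at most $2T$. Thus $R=O(NT^3)$.

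Apart from seven terms, $\Phi(x)$ is a sum over paths in an acyclic graph. Its vertices are positions paired with the marked length so far, and its edges are moves and detours. This graph has polynomial size, because a detour of order $i$ has $2^i\le T$. Dynamic programming therefore computes $\Phi(x)$. We obtain $w_v(x)$ by subtracting the value of $\Phi(x)$ with $Z_v$ set to zero. ∎

### 5.1 The Pair Learner

*Proof of Claim 5 for the pair learner.* We describe the AND module. The OR module is obtained by exchanging the two operators and the two labels.

The first source is the AND of a uniform member of $A$ and a uniform member of $B$. The next six sources alternate OR, AND, OR, AND, OR, AND. Each is applied to two independent uniform members of the preceding bundle.

Suppose the preceding bundle has error $e$ at $x$ and the next drill does not fail. The new error is at most $e^2+0.02$ if $f(x)$ is the controlling value of the source's operator, and at most $2e+0.02$ otherwise. The first drill has error at most $2\rho+0.02$ or $\rho+0.02$ in the two cases below. Rounding upward gives these bounds.

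| Drill | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $f(x)=+1$, both inputs reliable | .18 | .053 | .126 | .036 | .092 | .029 | .078 |
| $f(x)=-1$, at least one input reliable | .10 | .22 | .069 | .158 | .045 | .11 | .033 |

Both final errors are below $\rho=0.08$. ∎

For the lower bound, we construct a learner that gains only constant depth between exams. It secretly assigns each example a depth limit. One more level can help substantially at only a few of the possible limits, so the total loss fits within the slack.

*Proof of Theorem 2.* A *fiber* is the set of examples sharing one setting of the irrelevant bits. There are at most $M=n+\ell+R+1$ attributes.

At the start of each phase, the learner gives every fiber an independent uniform *level* in $\{0,\dots,K-1\}$. Let $\mathcal F_i$ be the set of formulas of depth at most $i$ over the attributes present at that moment and their negations. This set is closed under negation, and $\mathcal F_K$ contains at most $(4M)^{2^K}$ functions.

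Put $s=\eta/(4K)$, and choose $\xi$ so that

$$2RK(4M)^{2^K}e^{-2s^2/\xi}=1/4 .$$

A fiber becomes *heavy*, permanently, when some lesson gives it mass greater than $\xi$. Other fibers are *light*. At most $R/\xi=O_\eta(R\log M)$ fibers ever become heavy. For large enough $c_\eta$, this is at most one percent of all fibers.

Given a lesson $\mu$, the learner updates the heavy fibers and finds a best hypothesis $g^*\in\mathcal H$. For a formula $\phi$, let $e(\phi)$ be the $\mu$-mass of its mistakes on light fibers. Let $\phi_i$ minimize $e$ over $\mathcal F_i$, and write $e_i=e(\phi_i)$. The learner's *candidate* equals $g^*$ on heavy fibers and $\phi_i$ on light fibers of level $i$. It returns the candidate if (1) holds for it, and $g^*$ otherwise. Thus it always has slack $\eta$.

Condition on the teacher's randomness and on all earlier phases. The lessons of the current phase, and the heavy sets they produce, are then fixed and independent of the current levels. The mass of $\phi$'s mistakes on light fibers of level $i$ is a sum of independent terms with mean $e(\phi)/K$. The squared ranges of these terms sum to at most $\xi$. By Hoeffding's inequality, the sum deviates from its mean by more than $s$ with probability at most $2e^{-2s^2/\xi}$. With probability at least $3/4$, no such deviation occurs for any round, level, or $\phi\in\mathcal F_K$.

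On this event, the learner always returns its candidate. To see this, suppose it has done so up to the present round. On the light fibers of level $i$, each current attribute agrees with a member of $\mathcal F_i$. Therefore $g^*$ agrees there with a member of $\mathcal F_{i+1}$. The candidate's error exceeds that of $g^*$ by at most

$$\sum_{i=0}^{K-1}\left(\frac{e_i-e_{i+1}}K+2s\right)\le\frac{e_0}K+\frac\eta2\le\eta ,$$

where $e_0\le1/2$ because both constants are available.

Consequently, on a fiber that never becomes heavy, the last hypothesis is a circuit of depth at most $KP$ and size $O(2^KR)$ in the other $n$ bits. The teacher succeeds with probability at least $1/2$, so success and the event above occur together in some run. In that run, some light fiber has error at most $(1/3)/0.99<0.34$.

We have shown that every distribution on $\{\pm1\}^n$ admits such a circuit with error at most $0.34$. By the minimax theorem, there is a distribution over such circuits with error at most $0.34$ on each input.

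Suppose $f$ depends on $n'$ variables. For each of them, choose two inputs that differ only in that variable and have different labels. The random circuit is correct on both with probability at least $0.32$, and it must then read the variable. It reads at most $2^{KP}$ variables, so $n'\le2^{KP+2}$.

Fix the remaining variables. By Hoeffding's inequality and a union bound, some $O(n')$ of these circuits have a majority that equals $f$ on all $2^{n'}$ inputs. Majority has fan-in-two formulas of polynomial size and logarithmic depth (Valiant, 1984). The total depth is $KP+O(\log n')=O(KP)$. ∎

This learner does not know $f$ in advance. For fixed $\eta$, it runs in polynomial time on a lesson given as a list of examples.

### 5.2 The Perceptron Learner

*Proof of Claim 5 for the perceptron learner.* One drill suffices. Let $u(x)$ be the average of two numbers: the fraction of $A$ voting $+1$ and the fraction of $B$ voting $+1$. For AND, the source is the single halfspace $u>2/3$.

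If $f(x)=+1$ and both bundles are reliable, then $u\ge1-\rho>2/3$. If $f(x)=-1$ and one is reliable, then $u\le(1+\rho)/2<2/3$. In both cases $a(x)=0$, so a drill that does not fail has error at most $\eta+\gamma=\rho$. For OR, the same argument applies to the halfspace $u>1/3$. ∎

This calculation needs $\eta<1/3$, and no other curriculum can do better.

*Proof of Theorem 3.* The learner always returns a literal or a constant. Its class $\mathcal H$ then remains the set of halfspaces on two bits. Apart from literals and constants, these are the functions obtained from $x_1\wedge x_2$ by negating inputs or the output.

The function $x_1\wedge x_2$ differs from each of $x_1$, $x_2$ and the constant $-1$ at exactly one point, and these three points are distinct. Any lesson gives one of them mass at most $1/3$. Negations preserve this argument, so some literal or constant always satisfies (1). Every literal and constant has error $1/2$ on the parity of two uniform bits. ∎

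Ordinary boosting tolerates any constant error below $1/2$. The tolerance falls to $1/3$ here because the learner must also compose what it has learned.

### 5.3 Comparison to Previous Work

Figure 2 compares the two teachers. Our curriculum uses polynomially more rounds, but its demand on each lesson does not grow with the circuit. Theorem 2 also shows what the original rule against feedback costs. With $P=1$ and constant slack, only functions of a bounded number of variables can be taught in the sense of Section 4.

| | Trimbach and Littman (2019) | This work |
|---|---|---|
| Teacher's action | filters examples | filters examples |
| Excess error per lesson | $\epsilon/N$ | a constant |
| Exams | none | $\Theta(\mathrm{depth})$ for the pair learner at constant final error |
| Rounds | $O(N)$ | $O(N(d+\log(1/\epsilon))^3)$ |
| Error $\epsilon$ is attained by | the last hypothesis | one final vote |

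*Figure 2: The original IMPACT teacher and the teacher of Theorem 1.*

## 6 Results for the Original Concept Classes

We report no experiments, and we have not optimized the constants, which are large. The theorems do apply directly to the classes studied by Trimbach and Littman. Fix a pair learner's slack in $(0,1/50)$.

The parity of $k$ bits among irrelevant ones, which is their experimental target, has depth $\Theta(\log k)$. It therefore needs $\Theta(\log k)$ exams.

Constant-depth threshold circuits of polynomial size have fan-in-two depth $O(\log n)$. They can be taught with $O(\log n)$ exams, and this is optimal for every target that depends on all $n$ bits. Acyclic automata of polynomial size can be evaluated by a balanced product of Boolean transition matrices, so $O(\log^2n)$ exams suffice for them.

For general circuits, a family can be taught with polynomially many rounds and polylogarithmically many exams if and only if it lies in nonuniform NC. This follows from the size and depth bounds of Theorems 1 and 2.

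## 7 Conclusion

A teacher who can only filter examples can convey any circuit to a learner that never masters a lesson. For the pair learner, the number of times the teacher must look at the learner's work is the depth of the concept, up to constant factors. For the perceptron learner, every circuit can be taught exactly when the slack is below $1/3$.

Three questions remain. We do not know the largest slack that the pair learner can have. We have no matching lower bound on exams for perceptrons. Finally, the learner of Theorem 2 returns hypotheses outside $\mathcal H$, and a learner required to return a single AND or OR gate might be teachable with fewer exams.
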